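\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\para}[1]{\medskip\noindent{\bf #1~}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cost}{\operatorname{cost}}

\title{Coloring ER-perturbed random geometric graphs:\\ from a maximum law to a sum law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ER-perturbed random geometric graph is obtained from a random geometric graph by deleting each edge with probability $p$ and inserting each non-edge with probability $q$. It has two layers, one geometric and one of Erd\H{o}s--R\'enyi type. We ask how its chromatic number is determined by those of the layers. We work with $n$ points in a cube of fixed dimension $d$, under any norm, with radius $r\to0$ and $nr^d/\ln n\to\infty$. We assume that $p+q\le1$ and that $p,q$ are bounded away from $1$.

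The answer depends on the deletion probability. If $pnr^d\to0$, then for any bounded sampling density the chromatic number is asymptotically the \emph{maximum} of those of the layers. If the density is uniform and $p=(nr^d)^{-o(1)}$, for instance a positive constant, it is asymptotically their \emph{sum}. For uniform density and $p=(nr^d)^{-\beta+o(1)}$ with $0<\beta<1$, we give an explicit formula between the two laws. We prove this formula when $q$ is above an explicit level, and for all $q$ when the unit ball tiles space by translations and $2/\beta$ is not an integer.
\end{abstract}

\section{Introduction}

The chromatic number is well understood in the two classical models of random graphs. For the Erd\H{o}s--R\'enyi graph $G(n,q)$, its asymptotic value was found by Bollob\'as \cite{Bol} and {\L}uczak \cite{Luc}. There a large color class exists because the number of candidate sets outweighs the small chance that any one of them is independent. For random geometric graphs of large degree, the value is determined by sphere packing \cite{Pen,MM}: in a near-optimal coloring of a uniform sample, most color classes are near-optimal packings.

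The \emph{ER-perturbed random geometric graph} of Parthasarathy, Sivakoff, Tian and Wang \cite{PSTW} contains both structures. Starting from a random geometric graph $G^*$, one deletes each edge with probability $p$ and inserts each non-edge with probability $q$. Kahle, Tian and Wang \cite{KTW1,KTW2} studied the cliques of the resulting graph $\Gh$. They pointed out that the union of two graphs may have far larger cliques than either graph, and they showed in several regimes that this does not happen in $\Gh$. Up to constant factors, the two layers do not cooperate to build cliques.

Do they cooperate to obstruct colorings? A color class of $\Gh$ has to satisfy both layers at once. Being a good packing restricts the supply of candidate sets, and this supply is what is needed to avoid the inserted edges. The trivial bounds are the maximum and the product of the two chromatic numbers.

The closest result is due to Bennett, Frieze and Pegden \cite{BFP} and concerns deletions only. On the two-dimensional torus, for constant $p$ and $nr^2\ge n^\eps$, they find the chromatic and independence numbers up to constant factors. Geest and Srivastav \cite{GS} bound $\chi(H\cup G(n,q))$ from above for a deterministic host graph $H$ and $q\ge n^{-1/3+\eps}$. For stochastic block models of polynomially large degree, variational formulas for the chromatic number are given in \cite{MPST,IK}, and \cite{IK} also treats unions of such graphs and percolated blow-ups.

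\para{Our work.}
Let $D$ denote the asymptotic value of $\chi(G^*)$, a constant multiple of $nr^d$. We assume that $r\to0$, $D/\ln n\to\infty$, $p+q\le 1$, and that $p,q$ are bounded away from $1$. We prove the following.
\begin{itemize}
\item If $pD\to0$, in particular if there are no deletions, then $\chi(\Gh)$ is asymptotic to $\max\{\chi(G^*),\chi(G(n,q))\}$ for every bounded density on the cube (Theorem~\ref{thm:max}). So one can insert about $2D\ln D$ random edges at every vertex, far more than its geometric degree, at no first-order cost in colors.
\item If the density is uniform and $p=D^{-o(1)}$, then $\chi(\Gh)$ is asymptotic to the sum of the chromatic numbers of the two layers (Theorem~\ref{thm:sum}). The case $q=0$ supplies the constants left open in \cite{BFP} and extends their range down to $nr^d/\ln n\to\infty$.
\item If the density is uniform and $p=D^{-\beta+o(1)}$ with $0<\beta<1$, neither law holds in general (Theorem~\ref{thm:cross}). For example, if $p=D^{-1/2}$ and $\chi(G(n,q))\sim D/2$, then $\chi(\Gh)\sim\frac{\sqrt5-1}{2}D$. In this regime our bounds match when $q$ is above an explicit level. Below that level they match if the unit ball tiles space by translations and $2/\beta$ is not an integer; otherwise a gap remains.
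\end{itemize}

The main work is in the upper bounds. We first construct a balanced version of the well-separated clique-partitions family of \cite{KTW1}, so that coloring its parts separately loses nothing to first order. We then show that a suitable partial coloring problem only becomes harder when the inserted edges are confined to small groups of vertices. This step adapts the interpolation argument of Bayati, Gamarnik and Tetali \cite{BGT}. Inside a group the graph is dense, and color classes can be extracted one at a time as in \cite{Bol}.

\section{Preliminaries}\label{sec:prelim}

Fix $d\ge1$ and a norm on $\mathbb{R}^d$ with unit ball $B$. Let $P(R)$ be the largest number of points in $[0,R]^d$ with pairwise distances greater than $1$. It is standard that
\[
P(R)/R^d\longrightarrow\kappa:=2^d\varrho/\vol(B)\qquad(R\to\infty),
\]
where $\varrho\in(0,1]$ is the translative packing density of $B$. For the Euclidean plane $\kappa=2/\sqrt3$. If $B$ tiles space by translations, as for $d=1$ or the $\ell_\infty$ norm, then $\varrho=1$.

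\para{ER-perturbed random geometric graph.}
Fix a probability density $f$ on $[0,1]^d$ with essential supremum $\sigma<\infty$, and let $V$ consist of $n$ independent samples from $f$. The graph $G^*$ joins the pairs at distance at most $r$. Given $V$, the graph $\Gh=\Gh^{p,q}$ contains each edge of $G^*$ with probability $1-p$ and each other pair with probability $q$, all independently.

\para{Setup for the remainder of the paper.}
The parameters $r,p,q$ may depend on $n$. Every statement about $\Gh$ is made under the following assumption.
\begin{description}
\item[{\sf [Standing assumption]}] We have $r\to0$ and $nr^d/\ln n\to\infty$. Moreover $p+q\le1$, and $p,q\le c_0$ for a constant $c_0<1$.
\end{description}
The condition $p+q\le1$ says that close pairs are at least as likely to be adjacent as distant ones. It gives a coupling with $G(n,q)\subseteq\Gh$.

We write $\chi$ and $\alpha$ for the chromatic and independence numbers. ``W.h.p.'' means with probability tending to $1$, and $X\sim Y$ means that $X/Y\to1$ in probability. When distinguishing cases we pass to subsequences without comment. Set
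\[
a=\ln\frac1p,\qquad b=\ln\frac1{1-q},\qquad D=\frac{\sigma nr^d}{\kappa},\qquad \psi=\frac{nb}{2\ln(2+nb)}.
\]

\begin{theorem}[\cite{MM,Bol,Luc}]\label{thm:known}
We have $\chi(G^*)\sim D$. If $nq\to\infty$, then $\chi(G(n,q))\sim\psi$ and $\alpha(G(n,q))\sim n/\psi$.
\end{theorem}

If $nq$ is bounded, then so are $\psi$ and, w.h.p., $\chi(G(n,q))$. Both are then negligible in all our statements. We will use the normalized parameters
\[
\beta_n=\frac{a}{\ln D},\qquad y_n=\frac{nb}{2D\ln D}.
\]
The second one is essentially $\psi/D$:
\begin{equation}\label{eq:y}
\text{if }\psi=O(D),\quad\text{then}\quad Dy_n=(1+o(1))\psi+o(D/\ln D).
\end{equation}
Indeed, if $nb\ge D/\ln D$, then $\psi=O(D)$ gives $\ln(2+nb)\sim\ln D$. Otherwise both $Dy_n$ and $\psi$ are $O(D/\ln^2D)$.

\para{The Tur\'an function.}
For $t>0$ define
\[
\tau(t)=j-\frac{j(j+1)}{2t}\qquad\text{for } j\le t\le j+1,\quad j=0,1,2,\dots
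\]
If $k$ vertices are divided as evenly as possible into $Q$ disjoint cliques, the number of edges is $k\,\tau(k/Q)$. The function $\tau$ vanishes on $(0,1]$, increases strictly on $[1,\infty)$, is $1$-Lipschitz, and satisfies
\begin{equation}\label{eq:tau}
(t-1)/2\le\tau(t)\le t/2.
\end{equation}
When $p=0$ we have $a=\infty$, and we use the convention $\infty\cdot0=0$.

\para{Organization of paper.}
Section~\ref{sec:main} states the main theorems and derives them from a lemma on coloring one part of a balanced family. That lemma is proved in Section~\ref{sec:block}, with two calculations deferred to the appendix.

\section{Two different behaviors of the chromatic number}\label{sec:main}

All our bounds come from one picture, which is easiest to describe for uniform $f$. A color class sits on the roughly $n/D$ sites of an optimal packing, with $t$ vertices per site on average, so $D/t$ colors are used. Each vertex of the class can be chosen in $D^{1+o(1)}$ ways. Per vertex, the geometric edges inside the class are all deleted with probability $D^{-\beta_n\tau(t)}$, and the inserted edges are all avoided with probability about $D^{-y_nt}$. This suggests comparing $\beta_n\tau(t)+y_nt$ with $1$.

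\subsection{General upper and lower bounds}

A well-separated clique-partitions family \cite{KTW1} covers $V$ by boundedly many parts, each a union of small clusters with no edge of $G^*$ between them. We need such a family with nearly optimal control of both the size and the number of the clusters.

\begin{lemma}[Balanced family]\label{lem:family}
For every $\eps>0$ there is an integer $\Lambda$ such that w.h.p.\ $V$ can be partitioned into $\Lambda$ parts, and each part into at most $(1+\eps)n/D$ clusters, with the following properties. Each cluster has diameter at most $r/2$ and at most $(1+\eps)D/\Lambda$ points. Points in different clusters of the same part are more than $r$ apart.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. By repeating an optimal packing of a large cube, with corridors of constant width between the copies, we get an $R\mathbb{Z}^d$-periodic set with minimum distance greater than $1$ and with $\nu\ge\kappa R^d/(1+\eta)$ points per period. Divide space into cubic cells of side $R/g$. For a large fixed integer $g$, the cells containing points of the set have diameter less than $1/2$ and mutual distances greater than $1$. Call this collection of cells, and each of its $\Lambda_0=g^d$ grid translates modulo the period, a \emph{pattern}. Every cell belongs to exactly $\nu$ patterns. Now scale everything by $r$.

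Split the sample points of each cell as evenly as possible into $\nu$ \emph{portions}, and give one portion to each pattern containing the cell. Since $D/\ln n\to\infty$, the Chernoff bound shows that w.h.p.\ every cell has at most $(1+\eta)\sigma n(rR/g)^d$ points. Hence every portion has at most $M_0=(1+\eta)^3D/\Lambda_0$ points.

The indicator function of a pattern has mean $\nu/\Lambda_0$ and period $rR\to0$, so its integral against $f$ tends to $\nu/\Lambda_0$. Rounding affects only $O(r^{-d})=o(n)$ points. Thus w.h.p.\ each pattern receives $(1+o(1))n/\Lambda_0$ points. They lie in at most $P(1/r)=(1+o(1))\sigma n/D$ nonempty portions.

Fix a large integer $m$ and put $M=\lceil M_0/m\rceil$. Cut each portion into at most $m$ clusters of size at most $M$, all but at most one of size exactly $M$. List the clusters of a pattern portion by portion, and deal them cyclically to $m$ parts. No part gets two clusters from the same portion, so its clusters are separated as required. As $m\Lambda_0M\ge D$, the number of clusters in a part is at most
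\[
1+\frac{1+o(1)}{m}\left(\frac{n}{\Lambda_0M}+\frac{\sigma n}{D}\right)\le\Big(1+\frac\sigma m+o(1)\Big)\frac nD .
\]
Take $\Lambda=m\Lambda_0$, with $\eta$ small and $m$ large in terms of $\eps$.
\end{proof}

The graph on one part no longer involves any geometry. Let $W(Q,M)$ be the random graph on $Q$ disjoint \emph{blocks} of $M$ vertices each, formed as the union of independent copies of $G(M,1-p)$ on the blocks and an independent $G(QM,q)$ on all the vertices.

\begin{lemma}[Coloring one part]\label{lem:block}
Fix $\delta\in(0,1)$ and $C>0$. Suppose that $Q\to\infty$, $M/\ln Q\to\infty$ and $1/2\le t\le C\ln M$. Suppose also that
\begin{equation}\label{eq:hyp}
a\,\tau(t)+\frac{bQt}{2}\le(1-\delta)\ln M,
\qquad\text{and}\qquad
\frac{a\lceil t\rceil}{2}\le(1-\delta)\ln M\ \text{ if }t>1 .
\end{equation}
Then w.h.p.\ $\chi(W(Q,M))\le(1+o(1))M/t$.
\end{lemma}

The second condition in \eqref{eq:hyp} ensures that a block can be almost covered by independent sets of size $\lceil t\rceil$. We postpone the proof to Section~\ref{sec:block}.

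\begin{lemma}[Upper bound]\label{lem:upper}
Fix $\delta\in(0,1)$ and let $1/2\le t=O(\ln D)$. Suppose that $\beta_n\tau(t)+y_nt\le1-\delta$, and that $\beta_n\lceil t\rceil/2\le1-\delta$ if $t>1$. Then w.h.p.\ $\chi(\Gh)\le(1+o(1))D/t$.
\end{lemma}

\begin{proof}
Fix $0<\eps<\delta/4$ and condition on a set $V$ satisfying Lemma~\ref{lem:family}. Put $Q=\lfloor(1+\eps)n/D\rfloor$ and $M=\lfloor(1+\eps)D/\Lambda\rfloor$. The graph induced by $\Gh$ on a part can be coupled to be a subgraph of $W(Q,M)$. We have $Q\to\infty$, $M/\ln Q\to\infty$ and $\ln M\sim\ln D$, so Lemma~\ref{lem:block} applies with $\delta/2$. Disjoint palettes on the $\Lambda$ parts use at most $(1+\eps+o(1))D/t$ colors in total, and $\eps$ is arbitrary.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
Let $f$ be uniform and $p>0$. Fix $\delta>0$ and let $t\ge1/2$ satisfy $\beta_n\tau(t)+y_nt\ge1+\delta$. Then w.h.p.\ $\alpha(\Gh)\le(1+o(1))tn/D$, and hence $\chi(\Gh)\ge(1-o(1))D/t$.
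\end{lemma}

\begin{proof}
Condition on $V$. Put $Q=P(1/r)\sim n/D$ and $k=\lceil tQ\rceil$. Since $\alpha(G^*)\le Q$, Tur\'an's theorem shows that any $k$ vertices span at least $k\tau(k/Q)$ edges of $G^*$. As $a\ge b$, the probability that they are independent in $\Gh$ is at most
\[
\exp\Big(-(a-b)k\,\tau(k/Q)-b\binom k2\Big)
\le\exp\Big(-k\Big[a\,\tau(t)+(1-o(1))\frac{bk}{2}\Big]\Big)
\le D^{-(1+\delta-o(1))k}.
\]
The first inequality uses $b\,\tau(k/Q)\le bk/(2Q)=o(bk)$. There are at most $(en/k)^k\le(6D)^k$ sets of size $k$, so w.h.p.\ none of them is independent.
\end{proof}

\subsection{Rare deletions: the maximum law}

\begin{theorem}\label{thm:max}
Let $f$ be any bounded density on $[0,1]^d$, and let the standing assumption hold. If $pD\to0$, or if $\psi\ge D$, then
\[
\chi(\Gh^{p,q})\ \sim\ \max\{D,\psi\}\ \sim\ \max\{\chi(G^*),\chi(G(n,q))\}.
\]
\end{theorem}

\begin{proof}
Setting $p=0$ and increasing $r$ only add edges. For the upper bound we may therefore increase $r$ until $D$ becomes $\max\{D,\psi\}$. The new radius still tends to $0$, because $\psi=O(n/\ln n)$. Now \eqref{eq:y} gives $y_n\le1+o(1)$, so Lemma~\ref{lem:upper} applies with any fixed $t\in[1/2,1)$. Let $t$ tend to $1$.

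The coupling $G(n,q)\subseteq\Gh$ gives the lower bound when $\psi\ge D$. It remains to show that $\chi(\Gh)\ge(1-o(1))D$ when $pD\to0$. Fix $\eps>0$. By the Lebesgue differentiation theorem there is a cube, of side $u$ say, on which $f$ has average at least $(1-\eps)\sigma$. The expected number of deleted edges is $O(nDp)=o(n)$. So w.h.p.\ this cube contains at least $(1-2\eps)\sigma u^dn$ vertices that meet no deleted edge. A color class contains at most $P(u/r)\sim\kappa u^d/r^d$ of them. Hence $\chi(\Gh)\ge(1-2\eps-o(1))D$.
\end{proof}

\para{Remark.}
The maximum law fails for general host graphs, even when their degree and chromatic number are comparable. Let $n=2k^2$, and let $H$ consist of $k$ disjoint copies of $K_{2k}$ minus a perfect matching, so that $\chi(H)=k$. Choose $q$ with $\psi=k$, which gives $b\sim(\ln k)/k$. The graph $H$ has $(3k+1)^k$ independent sets, and one of size $z$ avoids $G(n,q)$ with probability $e^{-b\binom z2}$. Therefore w.h.p.\ $H\cup G(n,q)$ has independence number at most $(\sqrt2+o(1))k$ and needs at least $(\sqrt2-o(1))k$ colors.

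\subsection{Frequent deletions: the sum law}

\begin{theorem}\label{thm:sum}
Let $f$ be uniform, and let the standing assumption hold. If $\ln(1/p)=o(\ln D)$, then
\[
\chi(\Gh^{p,q})\ \sim\ \frac{D\ln(1/p)}{2\ln D}+\psi\ \sim\ \chi(\Gh^{p,0})+\chi(G(n,q)),
\]
and $\alpha(\Gh^{p,q})\sim n/\chi(\Gh^{p,q})$.
\end{theorem}

\begin{proof}
Here $\beta_n\to0$, and $\beta_n=\Omega(1/\ln D)$ because $p\le c_0$. If $\psi\ge D$, then $D\beta_n/2=o(\psi)$. The first equivalence then follows from Theorem~\ref{thm:max}, and the claim about $\alpha$ follows from $n/\chi(\Gh)\le\alpha(\Gh)\le\alpha(G(n,q))$.

Suppose that $\psi\le D$, and put $t_0=1/(\beta_n/2+y_n)$. Then $1-o(1)\le t_0=O(\ln D)$. For a small fixed $\delta>0$ and $t_\pm=(1\pm2\delta)t_0$, inequality \eqref{eq:tau} gives
\[
\beta_n\tau(t_\pm)+y_nt_\pm=1\pm2\delta+o(1),\qquad \beta_n\lceil t_-\rceil/2\le1-2\delta+o(1).
\]
Apply Lemma~\ref{lem:upper} with $t_-$ and Lemma~\ref{lem:lower} with $t_+$, and let $\delta\to0$. Both $\chi(\Gh)$ and $n/\alpha(\Gh)$ are then asymptotic to $D/t_0$, which is asymptotic to $D\beta_n/2+\psi$ by \eqref{eq:y}.

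The second equivalence follows from the first, applied with $q=0$, and Theorem~\ref{thm:known}.
\end{proof}

\para{Remark.}
In the Euclidean plane, with $p\in(0,1)$ constant and $q=0$, we obtain
\[
\chi(\Gh)\sim\frac{\sqrt3}{4}\cdot\frac{nr^2}{\log_{1/p}(nr^2)},\qquad
\alpha(\Gh)\sim\frac{4}{\sqrt3}\cdot\frac{\log_{1/p}(nr^2)}{r^2}.
\]
These sharpen Theorems 5 and 4 of \cite{BFP}.\footnote{That paper works on the torus. Our proofs apply there as well: in Lemma~\ref{lem:family}, dilate the periodic set by a factor $1+o(1)$ so that $1/(rR)$ is an integer.}

\subsection{The intermediate case}

For polynomially small $p$, the number of vertices per site stays bounded, and the corners of $\tau$ become visible. The case $\psi\ge D$ is already covered by Theorem~\ref{thm:max}.

\begin{theorem}\label{thm:cross}
Let $f$ be uniform, and let the standing assumption hold. Suppose that $\ln(1/p)/\ln D\to\beta\in(0,1)$ and $\psi/D\to y\in[0,1]$. Let $J$ be the largest integer smaller than $2/\beta$, and let $t^*\ge1$ be the unique solution of
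\[
\beta\,\tau(t^*)+y\,t^*=1 .
\]
Then w.h.p.
\[
\max\Big\{\frac1{t^*},\frac{\varrho}{\lfloor2/\beta\rfloor}\Big\}-o(1)\ \le\ \frac{\chi(\Gh^{p,q})}{D}\ \le\ \max\Big\{\frac1{t^*},\frac1J\Big\}+o(1).
\]
In particular, $\chi(\Gh^{p,q})\sim D/\min\{t^*,J\}$ in each of the following cases:
\begin{enumerate}
\item[(i)] $y\ge\big(2-\beta(J-1)\big)/(2J)$, for any norm;
\item[(ii)] $B$ tiles $\mathbb{R}^d$ by translations and $2/\beta$ is not an integer.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\beta_n\to\beta$, and $y_n\to y$ by \eqref{eq:y}. Lemma~\ref{lem:upper} applies to every fixed $t$ with $1/2\le t<\min\{t^*,J\}$, since $\beta\lceil t\rceil/2\le\beta J/2<1$. Lemma~\ref{lem:lower} applies to every fixed $t>t^*$.

For the remaining lower bound put $i=\lfloor2/\beta\rfloor$. The expected number of $(i+1)$-cliques of $G^*$ that lose all their edges is
\[
O\big(nD^ip^{i(i+1)/2}\big)=nD^{\,i(1-\beta(i+1)/2)+o(1)}=o(n).
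\]
Discard their vertices; w.h.p.\ $(1-o(1))n$ vertices remain. Let $I$ be a set of remaining vertices that is independent in $\Gh$. The balls of radius $r/2$ centered in $I$ cover no point more than $i$ times. Comparing volumes,
\[
|I|\le\frac{i\,(1+O(r))}{\vol(B)(r/2)^d}=(1+o(1))\frac{in}{\varrho D}.
\]
Hence $\chi(\Gh)\ge(1-o(1))\varrho D/i$.

Since $\tau(J)=(J-1)/2$, condition (i) says that $t^*\le J$. Under (ii) we have $\varrho=1$ and $i=J$. In both cases the bounds coincide.
\end{proof}

\para{Remark.}
Take $\beta=y=1/2$. On $[1,2]$ the equation for $t^*$ reads $t-1/t=1$, so $\chi(\Gh)\sim\frac{\sqrt5-1}{2}D\approx0.618D$ for every norm. The Erd\H{o}s--R\'enyi layer alone needs about $D/2$ colors. By the case $y=0$, the geometric layer alone needs between about $D/5$ and $D/3$. The true value is thus strictly between the maximum and the sum.

Outside cases (i) and (ii) we do not determine the constant. Theorems~\ref{thm:max} and~\ref{thm:cross} also leave open the boundary range in which $p=D^{-1+o(1)}$, $pD\not\to0$ and $\psi<D$.

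\section{Coloring one part: the proof of Lemma~\ref{lem:block}}\label{sec:block}

The degrees in $W(Q,M)$ may be as small as polylogarithmic in the number of vertices. Moreover, it is not enough to color most of the vertices, since a single uncolored block may need as many colors as the whole graph. The following comparison deals with both difficulties, because it permits arbitrary constraints on the uncolored set.

\subsection{Localizing the inserted edges}

Let $Z$ be a set of $N$ vertices, partitioned into nonempty \emph{groups} $Z_1,Z_2,\dots$ Define random multigraphs $H_0$ and $H_1$, with loops, as follows. For each ordered pair $(u,v)\in Z^2$ independently, $H_\ell$ receives a Poisson number of edges $uv$ with mean $\lambda^\ell_{uv}$, where
\[
\lambda^0_{uv}=\frac b2,\qquad
\lambda^1_{uv}=\begin{cases}\dfrac{bN}{2|Z_i|}&\text{if $u,v\in Z_i$ for some $i$},\\[6pt]0&\text{otherwise.}\end{cases}
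\]
Ignoring loops and multiplicities, $H_0$ is $G(N,q)$. A \emph{partial coloring} is a map $\phi:Z\to\{0,1,\dots,K\}$, where $0$ means uncolored. It is \emph{valid} for a multigraph if no edge $uv$ has $\phi(u)=\phi(v)\ne0$. In particular, a vertex with a loop must be uncolored.

\begin{lemma}\label{lem:local}
For any set $\Phi$ of partial colorings,
\[
\Prob[\text{some $\phi\in\Phi$ is valid for $H_0$}]\ \ge\ \Prob[\text{some $\phi\in\Phi$ is valid for $H_1$}].
\]
\end{lemma}

\begin{proof}
We follow the interpolation method of \cite{BGT}. For $x\in[0,1]$, let $H_x$ have means $(1-x)\lambda^0_{uv}+x\lambda^1_{uv}$. Let $\Phi_x$ be the set of $\phi\in\Phi$ valid for $H_x$, and put $F(x)=\Prob[\Phi_x\ne\emptyset]$. This probability is a smooth function of the means. Its derivative in the mean of $(u,v)$ is minus the probability that $\Phi_x$ is nonempty but becomes empty when one edge $uv$ is added.

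Suppose that $\Phi_x\ne\emptyset$. Adding $uv$ empties it exactly when $\phi(u)=\phi(v)\ne0$ for all $\phi\in\Phi_x$. This is an equivalence relation on the vertices that are colored by every $\phi\in\Phi_x$. Summing over its classes $O$ gives
\[
F'(x)=-\frac b2\,\mathbb{E}\Bigg[\mathbf{1}_{\Phi_x\ne\emptyset}\sum_O\Big(\sum_i\frac{N\,|O\cap Z_i|^2}{|Z_i|}-|O|^2\Big)\Bigg].
\]
The term of each class $O$ is nonnegative by the Cauchy--Schwarz inequality. Hence $F(0)\ge F(1)$.
\end{proof}

\subsection{Constructing the coloring}

Fix $\eps>0$. All inequalities below are asserted for large $M$ and $Q$. Put
\[
N=QM,\quad\gamma=\frac{\delta}{20},\quad L_0=\lceil M^\gamma\rceil,\quad s=\lceil M^{1-\gamma}\rceil,\quad K=\Big\lfloor\frac{M-\lceil t\rceil s-1}{t}\Big\rfloor .
\]
Call the edges of the copies of $G(M,1-p)$ \emph{block edges}. Let $\Phi$ be the set of partial $K$-colorings that are valid for the block edges and whose uncolored set $U$ satisfies
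\begin{equation}\label{eq:U}
|U|\le2NM^{-\gamma/2},\qquad\text{$U$ has at most $2\eps M/t$ vertices in each block.}
\end{equation}
In Steps 1--3 we show that w.h.p.\ some $\phi\in\Phi$ is valid for $G(N,q)$. Step 4 colors $U$.

\para{Step 1: groups and a schedule.}
If $Q\ge2L_0$, divide the blocks into groups of between $L_0$ and $2L_0$ blocks. By Lemma~\ref{lem:local}, applied conditionally on the block edges, we may replace $G(N,q)$ by $H_1$. If $Q<2L_0$, put all blocks in one group and keep $G(N,q)$, which has no loops. In both cases no edge joins different groups. In a group of $L$ blocks, distinct vertices are non-adjacent, independently over pairs, with probability
\[
e^{-a-w}\ \text{ in the same block},\qquad e^{-w}\ \text{ in different blocks},\qquad\text{where } w=bQ/L .
\]
Note that $L\to\infty$, uniformly over the groups.

Color $c\in\{1,\dots,K\}$ will be given to
\[
j_{c,i}=\lfloor(c+i)t\rfloor-\lfloor(c+i-1)t\rfloor\in\{\lfloor t\rfloor,\lceil t\rceil\}
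\]
vertices of the $i$th block of each group. The sum over $c$ telescopes and is within $1$ of $Kt$. So each block keeps at least $\lceil t\rceil s$ uncolored vertices throughout, and ends with at most $\lceil t\rceil s+t+2\le M^{1-\gamma/2}$ of them. Likewise $k=\sum_{i=1}^Lj_{c,i}$ is within $1$ of $Lt$. In particular $k\to\infty$ and $k\le M^{2\gamma}$.

\para{Step 2: following the schedule.}
We ignore loops in this step. Fix a group and a color $c$. Fix disjoint sets $S_1,\dots,S_k$ of size $s$, of which $j_{c,i}$ lie in block $i$. We look for an independent set with one vertex from each of them. For $A\subseteq[k]$, let $e(A)$ be the number of pairs in $A$ whose sets lie in the same block, and put
\[
\cost(A)=a\,e(A)+w\binom{|A|}{2}.
\]
One vertex from each set indexed by $A$ forms an independent set with probability $e^{-\cost(A)}$. The following claim, proved in Appendix~\ref{app:cost}, is where \eqref{eq:hyp} enters.

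\begin{claim}\label{cl:cost}
For every nonempty $A\subseteq[k]$ we have $\cost(A)\le(1-\delta/2)(|A|-1)\ln M$.
\end{claim}

Let $X$ count the independent transversals of $S_1,\dots,S_k$. Janson's inequality \cite[Chapter~2]{JLR}, applied to the random set of non-edges, states that
\[
\Prob[X=0]\le\exp\big(-(\mathbb{E}X)^2/(2\overline\Delta)\big).
\]
Here $\overline\Delta$ is the sum, over ordered pairs of transversals sharing at least two vertices (equal pairs included), of the probability that both are independent. Classify these pairs by the set $A$ of indices where they agree. Since $k/s\le M^{3\gamma-1}$ and $\delta/2=10\gamma$, Claim~\ref{cl:cost} gives
\[
\frac{\overline\Delta}{(\mathbb{E}X)^2}\le\sum_{|A|\ge2}s^{-|A|}e^{\cost(A)}
\le\frac ks\sum_{z\ge2}\Big(\frac ks\,M^{1-\delta/2}\Big)^{z-1}\le2M^{-1-4\gamma}.
\]
Thus $\Prob[X=0]\le\exp(-M^{1+4\gamma}/4)$.

There are at most $Q=e^{o(M)}$ groups and at most $2M$ colors. For each group and color there are at most $M^{ks}\le\exp(2M^{1+\gamma}\ln M)$ choices of the sets, listed block by block. By the union bound, w.h.p.\ every choice has an independent transversal. We can then carry out the schedule one color at a time, always taking $S_1,\dots,S_k$ among the vertices not yet colored.

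\para{Step 3: loops.}
Loops occur only when $Q\ge2L_0$. By \eqref{eq:hyp} and $t\ge1/2$ we have $bQ\le4\ln M$. The number of loops in a block is therefore Poisson with mean $Mw/2\le2M^{1-\gamma}\ln M$. The probability that it is at least $\eps M/t$ is at most
\[
\Big(\frac{2e\,t\ln M}{\eps M^{\gamma}}\Big)^{\eps M/t}\le\exp\Big(-\frac{\gamma\eps M}{2C}\Big)=o(1/Q).
\]
By Markov's inequality, w.h.p.\ there are also at most $NM^{-\gamma/2}$ loops in total. Uncolor all vertices with loops. Since $M^{1-\gamma/2}\le\eps M/t$, the resulting partial coloring satisfies \eqref{eq:U}, and it is valid. This shows that, in the original graph $W(Q,M)$, w.h.p.\ some $\phi\in\Phi$ is valid.

\para{Step 4: the uncolored vertices.}
Put $h=\lceil M^{1-\gamma/4}\rceil$. The following estimate is proved in Appendix~\ref{app:sparse}.

\begin{claim}\label{cl:sparse}
W.h.p.\ every nonempty set of $z\le2NM^{-\gamma/2}$ vertices spans fewer than $hz$ edges of $G(N,q)$.
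\end{claim}

By \eqref{eq:U} and Claim~\ref{cl:sparse}, every nonempty subset of $U$ induces a subgraph of $W(Q,M)$ with a vertex of degree less than $2h+2\eps M/t$. So $U$ can be colored greedily with at most $2h+2\eps M/t+1$ new colors. As $K\le M/t$ and $h=o(M/t)$, w.h.p.\ $\chi(W(Q,M))\le(1+3\eps)M/t$. Since $\eps$ is arbitrary, Lemma~\ref{lem:block} follows. \qed

\appendix

\section{The proof of Claim~\ref{cl:cost}}\label{app:cost}

Put $\theta=(1-3\delta/4)\ln M$ and $z=|A|$. Since $|k/L-t|<1/L$, we have $wk/2=(1+o(1))bQt/2$.

If $t\le1$, each block contains at most one of the sets, so $e(A)=0$. By \eqref{eq:hyp}, $\cost(A)\le(wk/2)(z-1)\le\theta(z-1)$, as required.

Now let $t>1$ and $j=\lceil t\rceil-1\ge1$. Each block contains $j$ or $j+1$ of the sets; call it \emph{heavy} in the second case. Let $x_1$ be the fraction of the $k$ sets that lie in heavy blocks. Then
\[
\frac{j-1+x_1}{2}=\frac{e([k])}{k}=\tau(k/L)\le\tau(t)+\frac1L .
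\]
The second condition in \eqref{eq:hyp} gives $a\le\ln M$. Hence the two conditions together imply
\begin{equation}\label{eq:theta}
\frac a2(j+1)\le\theta,\qquad\frac a2(j-1+x_1)+\frac{wk}{2}\le\theta .
\end{equation}

\para{Case (A): $z<4/\delta$.}
If $z_i\ge1$ indices of $A$ belong to block $i$, then $\binom{z_i}{2}\le(j+1)(z_i-1)/2$. Summing over blocks gives $a\,e(A)\le\theta(z-1)$. Also $w\binom z2\le\theta z(z-1)/k=o(\ln M)$, because $k\to\infty$. The claim follows.

\para{Case (B): $z\ge4/\delta$.}
Put $x=z/k$, and let $\xi$ be the fraction of $A$ that lies in heavy blocks. Then $e(A)\le z(j-1+\xi)/2$ and $\xi x\le x_1$. By \eqref{eq:theta},
\begin{align*}
\frac{\cost(A)}{z}-\theta
&\le\frac a2(j-1+\xi)+x\Big(\theta-\frac a2(j-1+\xi x)\Big)-\theta\\
&=(1-x)\Big(\frac a2\big(j-1+\xi(1+x)\big)-\theta\Big)
\ \le\ (1-x)\Big(\frac a2(j+1)-\theta\Big)\ \le\ 0 .
\end{align*}
Thus $\cost(A)\le\theta z$, and $\theta z\le(1-\delta/2)(z-1)\ln M$ because $z\ge4/\delta$. \qed

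\section{The proof of Claim~\ref{cl:sparse}}\label{app:sparse}

We have $Nq\le MbQ\le4M\ln M$. So $ezq/(2h)\le1/2$ for all $z\le2NM^{-\gamma/2}$. The expected number of $z$-sets spanning at least $hz$ edges is at most
\[
\binom Nz\binom{\binom z2}{hz}q^{hz}
\le\Big[\frac{eN}{z}\Big(\frac{ezq}{2h}\Big)^{h}\Big]^z
\le\Big[\frac{e^2Nq}{2h}\,2^{1-h}\Big]^z .
\]
The last bracket does not depend on $z$ and tends to $0$. Hence the sum over $z\ge1$ tends to $0$. \qed

\end{document}
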